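# The Cost of Intersecting over All Subsets in CKV Inclusion and Inclusion-Exclusion Eigenvalue Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CKV set $C(A)$ of an $n\times n$ matrix, and its recent inclusion-exclusion refinement $\Xi(A)$, are intersections over all nonempty subsets of the index set. We ask whether these intersections can be evaluated without running through the subsets. We prove that deciding whether $0\in\Xi(A)$ is coNP-complete for integer matrices. The difficulty is confined to points lying in exactly two Geršgorin disks: any other point can be tested with $O(n^2)$ operations on the moduli of the entries. We also construct localization sets, always contained in $\Xi(A)$, for which $O(n^2)$ operations suffice at every point, as they do for $C(A)$. These tests adapt the subsets to the point, and this is necessary: for some matrices, more than half of all subsets are needed, up to complementation, to describe $C(A)$ or $\Xi(A)$. The largest possible number of connected components of $\Xi(A)$ is $4^n$, up to a polynomial factor. For any fixed number $d\ge3$ of blocks in place of two, membership is coNP-complete even without exclusion. Finally, for matrix polynomials, it is NP-hard to decide whether the CKV inclusion-exclusion set is bounded.

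**Keywords:** Eigenvalue localization; $S$-strict diagonal dominance; inclusion-exclusion set; computational complexity; matrix polynomials

## 1. Introduction

An eigenvalue localization set is useful when it is both small and cheap. The Geršgorin set is the standard for the second property, since a point can be tested against it with $O(n^2)$ operations. Many sharper sets are described in [13].

Cvetković, Kostić and Varga [4] attached a localization set to each splitting of the indices into a subset $S$ and its complement. The intersection of these sets is the CKV set $C(A)$. Two related extensions are Kolotilina's PH-matrices [8], which use more than two blocks, and the CKV-type matrices of [3], in which different rows may use different subsets.

A second way to gain accuracy is to cut out regions without eigenvalues. Melman [11] did this for the Geršgorin disks, and Li, Liu and Li [9] did it for a fixed splitting. Recently, Cvetković, Michailidou and Prodanović [5] found new exclusion regions for every splitting and intersected the results. Their set $\Xi(A)$ lies inside $C(A)$ and inside the Geršgorin and Dashnic-Zusmanovich inclusion-exclusion sets.

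There are $2^{n-1}-1$ splittings, and the aim of this paper is to find out what their intersection really costs. The closest earlier work is that of Gao and Li [6], who gave direct algorithms for recognizing CKV-type matrices. The idea of constructing a suitable subset instead of searching for it is theirs, and our test for the sets without exclusion should be regarded as a variant of it. To our knowledge, the question has not been considered for inclusion-exclusion sets.

We show that the exclusion regions of [5] turn a problem of quadratic cost into a coNP-complete one, and that excluding more restores the quadratic cost. The additional exclusions let any row supply the dominant entry of a column. This principle goes back to Camion and Hoffman [2] and also underlies [11].

Section 2 fixes the notation. Section 3 presents the new sets and the quadratic test, and Section 4 determines the complexity of $\Xi(A)$. Section 5 concerns the number of subsets and connected components that can occur in a plot. Sections 6 and 7 treat more than two blocks and matrix polynomials, and Section 8 concludes.

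## 2. Preliminaries

Let $A=[a_{ij}]\in\mathbb C^{n\times n}$ with $n\ge2$. We write

- $N:=\{1,\dots,n\}$ and $\overline T:=N\setminus T$ for $T\subseteq N$;
- $r_i^T:=\sum_{j\in T\setminus\{i\}}|a_{ij}|$ and $r_i:=r_i^N$;
- $t_+:=\max\{0,t\}$;
- $S$ for a nonempty proper subset of $N$.

The sets $S$ and $\overline S$ are the two *sides* of a splitting. The Geršgorin set $\Gamma(A)$ is the union of the disks $\Gamma_i(A):=\{z:|z-a_{ii}|\le r_i\}$, and Melman's set is
$$\Omega(A):=\bigcup_{i\in N}\Big(\Gamma_i(A)\setminus\bigcup_{k\ne i}\{z:|z-a_{kk}|<2|a_{ki}|-r_k\}\Big).$$
For $i\in S$ and $j\in\overline S$, following [5], let
$$W_{ij}^S(A):=\big\{z:(|z-a_{ii}|-r_i^S)_+(|z-a_{jj}|-r_j^{\overline S})_+\le r_i^{\overline S}r_j^S\big\},$$
$$\Psi_{ij}^S(A):=\big\{z:(|z-a_{ii}|+r_i^S)(|z-a_{jj}|+r_j^{\overline S})<(2|a_{ij}|-r_i^{\overline S})_+(2|a_{ji}|-r_j^S)_+\big\}.$$
Put
$$C^S(A):=\bigcup_{i\in S,\,j\in\overline S}W_{ij}^S(A),\qquad \Xi^S(A):=\bigcup_{i\in S,\,j\in\overline S}\big(W_{ij}^S(A)\setminus\Psi_{ij}^S(A)\big).$$
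Neither set changes when $S$ is replaced by $\overline S$. The CKV set and the CKV inclusion-exclusion set are
$$C(A):=\Gamma(A)\cap\bigcap_S C^S(A),\qquad \Xi(A):=\Omega(A)\cap\bigcap_S\Xi^S(A).$$

**Remark 2.1.** This is the definition of $\Xi^S(A)$ in [5, Theorem 3.1]. The plotting formula in [5, Section 5], which removes one set $\Psi^S_{k\ell}(A)$ from the whole of $C^S(A)$, is not equivalent to it and can remove eigenvalues. For example, let $n=4$, $S=\{1,2\}$ and $a_{13}=a_{31}=1$, with all other entries zero. Then $\Psi_{13}^S(A)$ is the open unit disk, which contains the eigenvalue $0$.

### 2.1. A characterization by ratios

Fix $z\in\mathbb C$ and define
$$b_{kj}:=|(zI-A)_{kj}|,\qquad b_k(T):=\sum_{j\in T}b_{kj},\qquad \varepsilon_{kj}:=2b_{kj}-b_k(N),\qquad \delta_k:=\varepsilon_{kk}.$$
By *operations* we mean arithmetic operations and comparisons, with the numbers $b_{kj}$ as input. Let
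$$G:=\{j:\delta_j\le0\},\qquad G_*:=\{j:\varepsilon_{kj}\le0\text{ for all }k\in N\}\subseteq G .$$
Thus $G$ lists the Geršgorin disks containing $z$, and $z\in\Omega(A)$ if and only if $G_*\ne\emptyset$.

For $k,j\in N$, let $T\in\{S,\overline S\}$ be the side containing $j$, and set
$$\rho_{kj}^S:=\frac{b_k(\overline T)}{2b_{kj}-b_k(T)}=\frac{b_k(\overline T)}{\varepsilon_{kj}+b_k(\overline T)}$$
if the denominator is positive, and $\rho_{kj}^S:=\infty$ otherwise. We use the convention $0\cdot\infty=\infty$. For $(i,j)\in S\times\overline S$, the definitions give
$$z\notin W_{ij}^S(A)\iff\rho_{ii}^S\rho_{jj}^S<1,\tag{D}$$
$$z\in\Psi_{ij}^S(A)\iff\rho_{ij}^S\rho_{ji}^S<1.\tag{E}$$
A pair *satisfies* (D) or (E) if the corresponding inequality holds, and it is *bad* if it satisfies neither. We call $S$ a *witness* if it has no bad pair, that is, if $z\notin\Xi^S(A)$.

**Lemma 2.2.**

1. *$\rho_{kj}^S<1$ if and only if $\varepsilon_{kj}>0$.*
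2. *For given $k$ and $T$, at most one $j\in T$ has $2b_{kj}>b_k(T)$. In particular, distinct pairs satisfying (E) have no index in common.*
3. *Let $S\subseteq S'\subsetneq N$. Then $\rho_{kj}^S\le\rho_{kj}^{S'}$ if $j\in S$ and $\varepsilon_{kj}\le0$, and also if $j\notin S'$ and $\varepsilon_{kj}>0$.*
4. *(D) implies $b_{ii}b_{jj}>b_{ij}b_{ji}$, and (E) implies $b_{ii}b_{jj}<b_{ij}b_{ji}$.*

*Proof.* Consider $c\mapsto c/(\varepsilon+c)$ for $c\geq0$, with value $\infty$ where $\varepsilon+c\le0$. For $\varepsilon>0$ this function is increasing and less than $1$. For $\varepsilon\le0$ it is nonincreasing and at least $1$. This gives (1) and (3). Two terms of a nonnegative sum cannot both exceed half of it, which gives (2). Finally, (4) follows from $2b_{kj}-b_k(T)\le b_{kj}$ for $j\in T$ and $b_k(\overline T)\ge b_{k\ell}$ for $\ell\in\overline T$. ∎

## 3. Sharper sets from a single chain of subsets

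Put $\rho_{*j}^S:=\min_{k\in N}\rho_{kj}^S$. We say that $S$ *settles* $i$ if
$$i\in S\quad\text{and}\quad\rho_{ii}^S\rho_{jj}^S<1\ \text{ for all }j\in\overline S .$$
We say that $S$ *$\ast$-settles* $i$ if the same holds with $\rho_{*i}^S\rho_{*j}^S$ in place of $\rho_{ii}^S\rho_{jj}^S$.

By Lemma 2.2(1), a pair with both indices in $G$ violates (D), and a pair with neither index in $G$ satisfies it. Hence all pairs satisfy (D) if and only if one of $S,\overline S$ settles every index of $G$. The same reasoning applies to the starred ratios and $G_*$. This proves the first of the following equivalences, and the other three are definitions:

- $z\notin C(A)$ if and only if a single subset settles every $i\in G$;
- $z\notin K(A)$ if and only if every $i\in G$ is settled by some subset;
- $z\notin C_*(A)$ if and only if a single subset $\ast$-settles every $i\in G_*$;
- $z\notin K_*(A)$ if and only if every $i\in G_*$ is $\ast$-settled by some subset.

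The condition $z\notin K(A)$ says that $zI-A$ is a CKV-type matrix [3, 6]. The starred sets are our inclusion-exclusion sets.

**Theorem 3.1.** *For every $A\in\mathbb C^{n\times n}$,*
$$\sigma(A)\subseteq K_*(A)\subseteq C_*(A)\subseteq\Xi(A)\subseteq C(A),\qquad K_*(A)\subseteq K(A)\subseteq C(A).$$

*Proof.* Let $(zI-A)x=0$ and $|x_i|=\|x\|_\infty>0$. For all $k$ and $j$, the triangle inequality gives
$$2b_{kj}|x_j|\le\sum_{\ell\in N}b_{k\ell}|x_\ell|.\tag{1}$$
Taking $j=i$ shows that $i\in G_*$. Suppose that $S$ $\ast$-settles $i$, and let $j$ maximize $|x_j|$ on $\overline S$. By (1), for every $k$,
$$(2b_{ki}-b_k(S))|x_i|\le b_k(\overline S)|x_j|,\qquad(2b_{kj}-b_k(\overline S))|x_j|\le b_k(S)|x_i|.$$
Both $\rho_{*i}^S$ and $\rho_{*j}^S$ are finite, so
$$|x_i|\le\rho_{*i}^S|x_j|\le\rho_{*i}^S\rho_{*j}^S|x_i|<|x_i|.$$
This contradiction shows that $z\in K_*(A)$.

Next, let $z\notin\Xi(A)$. If $z\notin\Omega(A)$, then $G_*=\emptyset$ and $z\notin C_*(A)$. Otherwise there is a witness $S$, and all its pairs satisfy
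$$\rho_{*i}^S\rho_{*j}^S\le\min\{\rho_{ii}^S\rho_{jj}^S,\ \rho_{ji}^S\rho_{ij}^S\}<1 .$$
Again $z\notin C_*(A)$. The remaining inclusions follow from the definitions, since $G_*\subseteq G$ and $\rho_{*j}^S\le\rho_{jj}^S$. ∎

Let $\mathcal X_d$ be the set of positive diagonal matrices with at most $d$ distinct diagonal entries, and put
$$\Gamma^{(d)}(A):=\bigcap_{X\in\mathcal X_d}\Gamma(X^{-1}AX),\qquad\Omega^{(d)}(A):=\bigcap_{X\in\mathcal X_d}\Omega(X^{-1}AX).$$
The first identity below is the known scaling description of the CKV set [4, 13].

**Proposition 3.2.** *$C(A)=\Gamma^{(2)}(A)$ and $C_*(A)=\Omega^{(2)}(A)$.*

*Proof.* Let $X=\operatorname{diag}(x)$. Then $z\notin\Omega(X^{-1}AX)$ means that every column $j$ has a row $k$ with
$$2b_{kj}x_j>\sum_{\ell\in N} b_{k\ell}x_\ell,\tag{2}$$
and $z\notin\Gamma(X^{-1}AX)$ means that $k=j$ always works. Let $x$ equal $t$ on $S$ and $1$ on $\overline S$. Then (2) reads $\rho_{kj}^S<t$ for $j\in S$, and $\rho_{kj}^S<1/t$ for $j\in\overline S$. A suitable $t>0$ exists exactly when all products $\rho_{*i}^S\rho_{*j}^S$, respectively $\rho_{ii}^S\rho_{jj}^S$, are less than $1$ on $S\times\overline S$. ∎

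**Example 3.3.** Let $n=3$, $a_{12}=1$, $a_{23}=2$ and $a_{31}=4$, with all other entries zero. Under any diagonal similarity the three Geršgorin radii have product $8$, and $X=\operatorname{diag}(1,2,2)$ makes them all equal to $2$. So $C(A)=\{|z|\le2\}$. All the sets $\Psi_{ij}^S(A)$ are empty and $\Omega(A)=\{1\le|z|\le4\}$. Therefore $\Xi(A)$ is the annulus $1\le|z|\le2$. On the other hand, $C_*(A)$ is contained in $\Omega(X^{-1}AX)$, which is the circle $|z|=2$.

**Theorem 3.4.** *Membership of a given point in each of $C(A)$, $K(A)$, $C_*(A)$ and $K_*(A)$ can be decided with $O(n^2)$ operations.*

*Proof.* Let $(H,\rho_j^S)$ stand for $(G,\rho_{jj}^S)$ or for $(G_*,\rho_{*j}^S)$, and read "settles" accordingly. If $H=\emptyset$, then $z$ lies in neither of the two corresponding sets. If $H=N$, it lies in both.

Otherwise, start from $S_0:=H$. Choose $j_r\notin S_r$ with $\rho_{j_r}^{S_r}$ as large as possible, and put $S_{r+1}:=S_r\cup\{j_r\}$, for as long as this set is proper. We obtain a chain of at most $n-1$ subsets.

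*Claim. If some subset $S$ settles every index of a nonempty set $I\subseteq H$, then so does a member of the chain.*

Since $\rho_j^S\ge1$ for $j\in H$, we have $H\subseteq S$. Let $r$ be the largest index with $S_r\subseteq S$. Then $j_r\notin S$. Lemma 2.2(3) gives $\rho_i^{S_r}\le\rho_i^S$ for $i\in H$. It also gives $\rho_{j_r}^{S_r}\le\rho_{j_r}^S$, because the value $\rho_{j_r}^S<1$ is attained in a row $k$ with $\varepsilon_{kj_r}>0$. Hence, for $i\in I$ and $j\notin S_r$,
$$\rho_i^{S_r}\rho_j^{S_r}\le\rho_i^{S_r}\rho_{j_r}^{S_r}\le\rho_i^S\rho_{j_r}^S<1,$$
which proves the claim.

By the claim, applied with $I=H$ or with singletons, the products $\rho_i^{S_r}\rho_{j_r}^{S_r}$ with $i\in H$ decide membership in both sets. It remains to carry out each step with $O(n)$ operations.

Updating all the sums $b_k(S_r)$ costs $O(n)$, which suffices in the unstarred case. In the starred case, for $j\notin H$ only positions $(k,j)$ with $2b_{kj}>b_k(N)$ matter. For $j\in H$, the ratio $\rho_{kj}^{S_r}$ is finite only if $2b_{kj}>b_k(H)$. By Lemma 2.2(2), there are at most $2n$ positions of these two kinds, and they can be listed in advance with $O(n^2)$ operations. ∎

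## 4. The complexity of the CKV inclusion-exclusion set

The set $\Xi(A)$ lies between two sets covered by Theorem 3.4. Its own complexity depends on the number of Geršgorin disks containing the point.

### 4.1. Points not lying in exactly two disks

**Lemma 4.1.** *If $S$ is a witness, at most one pair violates (D).*

*Proof.* Suppose that two distinct pairs $(i,j)$ and $(k,\ell)$ violate (D). Both satisfy (E). By Lemma 2.2(2), $i\ne k$, $j\ne\ell$, and neither $(i,\ell)$ nor $(k,j)$ satisfies (E). These two pairs therefore satisfy (D), so $\rho_{ii}^S\rho_{\ell\ell}^S\rho_{kk}^S\rho_{jj}^S<1$. This contradicts $\rho_{ii}^S\rho_{jj}^S\ge1$ and $\rho_{kk}^S\rho_{\ell\ell}^S\ge1$. ∎

**Theorem 4.2.** *If $|G|\ne2$, then $O(n^2)$ operations decide whether $z\in\Xi(A)$.*

*Proof.* If $G_*=\emptyset$, then $z\notin\Xi(A)$. Otherwise $G\neq\emptyset$, and we must decide whether a witness exists. If $|G|\ge3$ and $G$ meets both sides, at least two pairs violate (D). By Lemma 4.1 and symmetry, we may therefore look only for witnesses containing $G$.

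Let $G\subseteq S\subseteq S'$, let $(i,j)$ be bad for $S$, and suppose that $j\notin S'$. We show that $(i,j)$ is bad for $S'$. Since $j\notin G$ and (D) fails for $S$, we have $i\in G$.

- By Lemma 2.2(3), (D) for $S'$ would imply (D) for $S$.
- Since $\varepsilon_{jj}>0$, we have $\varepsilon_{ji}\le0$, and so $\rho_{ji}^{S'}\ge1$. Thus (E) for $S'$ would force $\varepsilon_{ij}>0$. By Lemma 2.2(3), it would then imply (E) for $S$.

Now start with $S=G$, and move $j$ into $S$ whenever a bad pair $(i,j)$ is found. By the above, $S$ stays inside every witness containing $G$. The process therefore ends with a witness if there is one, and with $N$ otherwise.

To find a bad pair, it suffices to try the two indices $j_1,j_2\notin S$ with the largest values of $\rho_{jj}^S$ (or the only index, if $|\overline S|=1$). Indeed, if $(i,j)$ is bad for another $j$, then $(i,j_1)$ and $(i,j_2)$ both violate (D), and at most one of them satisfies (E). Each of the at most $n$ steps thus costs $O(n)$. ∎

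### 4.2. Points lying in exactly two disks

When $|G|=2$, a witness may separate the two indices of $G$. We exploit this with the nonsingular matrix
$$M:=\begin{bmatrix}2&2&1\\2&1&0\\3&0&4\end{bmatrix}.$$
For an index $v$, let $c_v$ be the sum of the numbers $|a_{vj}|$ over the side not containing $v$.

**Lemma 4.3.** *Let the first three rows of $A$ be $[\,\tau M\ \ 0\,]$, where $\tau>0$. Suppose that $|z|\le\tau/100$ and that $\delta_v>0$ for all $v\ge4$. Then $G=\{1,2\}$ and $z\in\Omega(A)$. A subset $S$ containing $1$ is a witness if and only if $2\notin S$, $3\in S$ and*
$$\theta_vc_v<\delta_v\quad\text{for all }v\ge4.\tag{3}$$
*Here $\theta_v:=2\tau/b_{22}-1$ for $v\in S$ and $\theta_v:=2\tau/(b_{11}-\tau)-1$ for $v\notin S$. In both cases $|\theta_v-1|\le3|z|/\tau$.*

*Proof.* By scaling, assume that $\tau=1$. The numbers $b_{11},b_{22},b_{33}$ are within $|z|\le1/100$ of $2,1,4$. This gives $G=\{1,2\}$, $\varepsilon_{12}<0$ and the bound on $\theta_v$. Every row $k\ge3$ has $\varepsilon_{kk}>0$, and hence $\varepsilon_{k2}\le0$. Thus $2\in G_*$ and $z\in\Omega(A)$. Let $1\in S$.

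- **Case 1: $2\in S$.** Then $\rho_{22}^S=\infty$ and $b_{2j}=0$ for $j\in\overline S$, so every pair $(2,j)$ is bad.
- **Case 2: $2,3\notin S$.** Then $\rho_{11}^S\rho_{33}^S=9/(b_{11}b_{33})>1$ and $\rho_{13}^S=\infty$, so $(1,3)$ is bad.
- **Case 3: $2\notin S$ and $3\in S$.** Then
$$\rho_{11}^S=\frac2{b_{11}-1},\qquad\rho_{22}^S=\frac2{b_{22}},\qquad\rho_{33}^S=0,\qquad\rho_{12}^S\rho_{21}^S=\frac{(b_{11}+1)b_{22}}4<1 .$$
So $(1,2)$ satisfies (E), while $(3,2)$ and all pairs avoiding $G$ satisfy (D). The remaining pairs are $(1,v)$ and $(v,2)$ with $v\ge4$. They violate (E), because $b_{1v}=b_{2v}=0$. Since $\rho_{vv}^S=c_v/(\delta_v+c_v)$, condition (D) for these pairs is (3). ∎

Condition (3) limits the weight that each index sends to the opposite side. It resembles the satisfactory partition problem for graphs [1]. We use the following problem, which is NP-complete by a theorem of Lovász [10]: given a family of three-element subsets of a finite set $V$, decide whether $V$ has a two-colouring in which no member of the family is monochromatic.

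**Theorem 4.4.** *Deciding whether $0\in\Xi(A)$ for an integer matrix $A$ is coNP-complete. Hardness holds for matrices with entries in $\{0,1,\dots,17\}$ and at most five nonzero entries per row, for which the disk $|z|\le1/100$ is either contained in $\Xi(A)$ or disjoint from it.*

*Proof.* Both the condition $G_*=\emptyset$ and a proposed witness can be checked in polynomial time, so the problem is in coNP.

Given a family of triples, construct $A$ as follows, with all unspecified entries zero.

- The first three rows are $[\,M\ \ 0\,]$.
- Each element of $V$ is an index, with diagonal entry $1$.
- For each triple $e$ and each $h\in\{1,2\}$, there is an index $(e,h)$. Its row has $17$ on the diagonal, $6$ in column $h$, and $2$ in each of the three columns of $e$.

Let $|z|\le1/100$. Lemma 4.3 applies, and (3) always holds for $v\in V$, since $c_v=0$. For $v=(e,h)$, the number $c_v$ is an even integer not exceeding $12$, and
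$$|\delta_v-5|\le0.01,\qquad|\theta_vc_v-c_v|\le0.36 .$$
So (3) holds for $v$ if and only if $c_v\le4$. This says that $(e,h)$ and at least one element of $e$ lie on the side of $h$.

Consequently, a witness exists if and only if $V$ can be divided so that every triple meets both sides. As $z\in\Omega(A)$, we conclude that $z\notin\Xi(A)$ exactly when the family is two-colourable. ∎

**Remark 4.5.** Each of these matrices has $0\notin C_*(A)$, whether or not the family is two-colourable. Indeed, for $z=0$ and $S=N\setminus\{2\}$ we have $\rho_{12}^S=3/2$, $\rho_{21}^S=1/2$, and $\rho_{vv}^S\le6/11$ for $v\ge3$.

## 5. Remarks on plotting

The chain in Theorem 3.4 depends on $z$. One might hope to plot $C(A)$ or $\Xi(A)$ by intersecting a few sets chosen once for the given matrix. This is impossible in general.

**Theorem 5.1.** *For every $n\ge3$, there is a matrix $A\in\mathbb C^{n\times n}$ for which at least $2^{n-2}$ of the $2^{n-1}-1$ splittings are indispensable: omitting any one of them enlarges both the intersection defining $C(A)$ and the one defining $\Xi(A)$.*

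*Proof.* For $1\le j\le n-1$ and real $x,y$, define
$$\ell_j(x+\mathrm iy):=(2j-1)x-2y,\qquad u_j:=8^{-j}(1+j\mathrm i),\qquad\gamma_j:=8^{-j}/2 .$$
Then $\ell_j(u_k)=8^{-k}(2j-2k-1)$ is positive for $k<j$ and negative for $k\ge j$. Write $\ell_j(z)=\nu_j\operatorname{Re}(\overline{\omega_j}z)$ with $\nu_j>0$ and $|\omega_j|=1$.

For large $L$, let the nonzero entries of $A$ be $a_{nn}=L^2$, $a_{n,n-1}=2L^2$ and, for $j\le n-1$,
$$a_{jk}=\ell_j(u_k)/\nu_j\quad(k<j),\qquad a_{jn}=L,\qquad a_{jj}=-(r_j+L+\gamma_j/\nu_j)\,\omega_j .$$
Fix $T\subseteq\{1,\dots,n-2\}$ and put $z:=\sum_{k\in T}u_k$. As $L\to\infty$,
$$\delta_j=L+(\gamma_j+\ell_j(z))/\nu_j+O(1/L)\qquad(j\le n-1).$$
Hence $G=G_*=\{n\}$ and $z\in\Omega(A)$. Let $S=T'\cup\{n\}$ with $T'\subsetneq\{1,\dots,n-1\}$. Only pairs $(n,j)$ can violate (D). If $n-1\in T'$, they all do, because $\rho_{nn}^S=\infty$.

Otherwise $\rho_{nn}^S=2+O(L^{-2})$. Condition (D) for $(n,j)$ says that $\nu_j\big(\delta_j-(\rho_{nn}^S-1)c_j\big)$ is positive. Since $c_j=L+\sum_{k\in T',\,k<j}a_{jk}$, this quantity tends to
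$$g_j:=\gamma_j+\sum_{k\in T}\ell_j(u_k)-\sum_{k\in T',\,k<j}\ell_j(u_k).$$
There are three possibilities.

- If $T'=T$, then every $j\notin S$ has $g_j\ge8^{-j}\big(\tfrac12-\sum_{m\ge1}(2m+1)8^{-m}\big)=8^{-j}\big(\tfrac12-\tfrac{23}{49}\big)>0$.
- If $T\not\subseteq T'$, then $j:=\min(T\setminus T')$ has $g_j\le\gamma_j+\ell_j(u_j)<0$.
- If $T\subsetneq T'$, then $g_{n-1}\le\gamma_{n-1}-8^{-(n-2)}<0$.

Choose $L$ large enough for all $T$ and $T'$ at once. Then all pairs satisfy (D) exactly when $T'=T$.

By Lemma 2.2(4), no pair $(n,j)$ satisfies (E) for any $S$. For $j\ne n-1$ this is because $b_{nj}=0$. For $j=n-1$ it is because the pair satisfies (D) when $T'=T$. Thus $z\notin C^{T\cup\{n\}}(A)$, while $z\in\Xi^S(A)$ for every other splitting. Since $\Xi^S(A)\subseteq C^S(A)$, both assertions follow. ∎

The Geršgorin set has at most $n$ connected components, each containing an eigenvalue. The set $\Xi(A)$ can look very different.

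**Theorem 5.2.** *For every $A\in\mathbb C^{n\times n}$, the set $\Xi(A)$ has $O(n^44^n)$ connected components. For every $n\ge12$, there is a matrix for which it has at least $(2^{n-11}-1)^2$ components containing no eigenvalue.*

*Proof.* The set $\Xi(A)$ is a Boolean combination of $O(n^22^n)$ disks and sets $W_{ij}^S(A)$, $\Psi_{ij}^S(A)$. By quantifier elimination, each of these is described by the signs of a bounded number of polynomials of bounded degree in $\operatorname{Re}z$ and $\operatorname{Im}z$. By [12], the sign conditions of $s$ such polynomials have $O(s^2)$ connected components altogether. This gives the upper bound.

For the lower bound, put $p:=n-11$ and $q:=2^p$, and let $L$ be large. Let $Q$ be the square of points $z=x+\mathrm iy$ with $0\le x,y\le q-1$. The rows of $A$ are as follows, with unspecified entries zero.

- The first three rows are $[\,L^2M\ \ 0\,]$.
- The indices $e_0,\dots,e_{p-1},f,f'$ have diagonal entry $L$.
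- For each $h\in\{1,2\}$, one *switch row* has $11L$ on the diagonal, $4L$ in column $h$, and $2L$ in columns $f$ and $f'$.
- Four *test rows* have $-L\omega$ on the diagonal, $2^r$ in each column $e_r$, $q$ in column $g$, and $L-\gamma-2q+1$ in column $h$. Here $(h,g,\omega,\gamma)$ runs through
$$(2,f,1,q+\tfrac14),\quad(1,f',-1,2q-\tfrac34),\quad(2,f',\mathrm i,q+\tfrac14),\quad(1,f,-\mathrm i,2q-\tfrac34).$$

All estimates below are uniform on $Q$. Switch rows have $\delta_v=3L+O(1)$, and test rows have
$$\delta_v=\gamma+\operatorname{Re}(\overline\omega z)+O(1/L)>0 .$$
So Lemma 4.3 applies, with $\theta_v=1+O(L^{-2})$.

Condition (3) is automatic for $e_r$, $f$ and $f'$. It forces the index of each switch or test row onto the side of its own $h$. Given this, the two switch rows satisfy (3) exactly when $f$ and $f'$ lie on opposite sides.

Put $t:=\sum_{e_r\in S}2^r$. Let $\chi:=0$ if $f\in S$, and $\chi:=1$ if $f'\in S$. All choices of $t\in\{0,\dots,q-1\}$ and $\chi\in\{0,1\}$ are available. For the four test rows, the numbers $\delta_v-\theta_vc_v$ tend to
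$$\tfrac14\pm(x-t)+q\chi,\qquad\tfrac14\pm(y-t)+q(1-\chi).$$
If $x$ is an integer, the choice $t=x$, $\chi=0$ makes all four limits at least $1/4$. If $y$ is an integer, so does the choice $t=y$, $\chi=1$. If $x,y\in\frac12+\mathbb Z$, every choice makes one of the limits at most $-1/4$.

Thus, for large $L$, each of the $(q-1)^2$ unit grid squares in $Q$ has its centre in $\Xi(A)$ and its boundary outside $\Xi(A)$. The centres lie in distinct components, all contained in $Q$. Finally, $A$ is block triangular and $M$ is nonsingular, so all eigenvalues of $A$ lie outside $Q$ for large $L$. ∎

## 6. More than two blocks

By Proposition 3.2 and Theorem 3.4, the sets $\Gamma^{(2)}(A)$ and $\Omega^{(2)}(A)$ can be tested at quadratic cost. At the other end, $\Gamma^{(n)}(A)$ is the minimal Geršgorin set, and membership in it is an M-matrix test [13]. In between, $z\notin\Gamma^{(d)}(A)$ asks for a scaling that is constant on the blocks of some partition into at most $d$ parts, as for the PH-matrices of [8].

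**Theorem 6.1.** *Fix $d\ge3$. For integer matrices written in binary, deciding whether $0\in\Gamma^{(d)}(A)$ and deciding whether $0\in\Omega^{(d)}(A)$ are both coNP-complete, even for nonnegative lower triangular matrices.*

*Proof.* Non-membership is certified by a partition and a row for each column, since (2) is then a system of linear inequalities. So both problems are in coNP.

In (2), distinct columns require distinct rows, and $b_{kj}\ne0$. For a triangular matrix this forces $k=j$. Hence both non-membership questions ask whether the system
$$a_{ii}x_i>\sum_{j<i}a_{ij}x_j\qquad(i\in N)$$
has a positive solution with at most $d$ distinct values.

We reduce from 3-SAT [7]. Take a formula with variables $\xi_1,\dots,\xi_p$ and at least one clause. Introduce unknowns $w_1,\dots,w_d$ with
$$w_1>0,\qquad w_2>w_1,\qquad w_3>3w_1,\qquad w_l>w_{l-1}\quad(4\le l\le d).$$
For $i=1,\dots,p$, introduce $g_i,u_i,v_i$ with
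$$2g_i>V_i+2w_1,\qquad3u_i>g_i,\qquad3v_i>U_i+w_2,\tag{4}$$
where
$$U_i:=\sum_{j<i}2^{-j}u_j+2^{-i}(w_1+w_2),\qquad V_i:=\sum_{j<i}2^{-j}v_j+2^{-i}(w_1+w_2).$$
The unknowns $u_i$ and $v_i$ represent the literals $\xi_i$ and $\neg\xi_i$. For each clause, with literal unknowns $\alpha_1,\alpha_2,\alpha_3$, introduce new unknowns $y_2,\dots,y_d$ with
$$3y_2>\alpha_1+\alpha_2+\alpha_3,\qquad y_l>y_{l-1}\quad(3\le l\le d).\tag{5}$$
Each unknown has one inequality, which bounds it from below by a nonnegative combination of earlier unknowns. Multiplying by $2^p$ gives a matrix of the required form, of polynomial size.

*Suppose that there is a positive solution with at most $d$ values.* By (5), $\min_r\alpha_r<y_2<\dots<y_d$. So there are exactly $d$ values $t_1<\dots<t_d$, and every clause has a literal unknown equal to $t_1$. Also, $w_2\ge t_2$ and $t_3\ge w_3>3t_1$.

We show by induction that $u_i$ and $v_i$ are not both $t_1$. If this holds for all $j<i$, then $u_j+v_j\ge t_1+t_2$ for these $j$, and hence $U_i+V_i\ge t_1+t_2$. If $v_i=t_1$, then (4) gives $U_i<3t_1-t_2$. If $u_i=t_1$, then $g_i<3t_1<t_3$, so $g_i\le t_2$ and $V_i<2t_2-2t_1$. Together these two bounds would give $U_i+V_i<t_1+t_2$, which is impossible. Declaring $\xi_i$ true exactly when $u_i=t_1$ therefore satisfies the formula.

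*Conversely, take a satisfying assignment.* Let $\beta_i=0$ if $\xi_i$ is true and $\beta_i=1$ otherwise. Put
$$s:=1+\sum_{j=1}^p2^{-j}\beta_j+2^{-p-1},\qquad\eta_i:=\sum_{j<i}2^{-j}\beta_j+2^{-i}\in(0,1).$$
Then $s>1+\eta_i$ if $\beta_i=1$, and $s<1+\eta_i$ if $\beta_i=0$. Set $w_1=s$, $w_2=y_2=s+1$, and $w_l=y_l=3s+l-2$ for $l\ge3$. Set also
$$(g_i,u_i,v_i)=\begin{cases}(s+1,\ s,\ s+1)&\text{if }\beta_i=0,\\(3s+1,\ s+1,\ s)&\text{if }\beta_i=1.\end{cases}$$
This uses $d$ values, and the inequalities for the $w_l$ hold. We have
$$V_i+2w_1=3s+1-\eta_i,\qquad U_i+w_2=2s+1+\eta_i .$$
So (4) follows from $s>1$ and the comparison of $s$ with $1+\eta_i$. Finally, (5) holds because in every clause one literal unknown equals $s$ and the others are at most $s+1$. ∎

## 7. Polynomial case

Let $P(\lambda)=A_m\lambda^m+\dots+A_0$ be an $n\times n$ matrix polynomial with $A_m\neq0$ and $\det P(\lambda)\not\equiv0$. Put $P(\infty):=A_m$, so that $\mu\in\mathbb C\cup\{\infty\}$ is an eigenvalue exactly when $P(\mu)$ is singular. As in [5], for any localization set $\mathcal L$ we write
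$$\mathcal L(P(\lambda)):=\{\mu:0\in\mathcal L(P(\mu))\}.$$

**Corollary 7.1.** *Every finite or infinite eigenvalue of $P(\lambda)$ belongs to $K_*(P(\lambda))$, and*
$$K_*(P(\lambda))\subseteq C_*(P(\lambda))\subseteq\Xi(P(\lambda)).$$
*Once the moduli of the entries of $P(\mu)$ are known, membership of $\mu$ in either of the first two sets can be decided with $O(n^2)$ operations.*

*Proof.* Apply Theorems 3.1 and 3.4 to the matrix $P(\mu)$ and the point $0$. ∎

An example in [5] shows that exclusion can make an unbounded CKV set bounded. Recognizing boundedness is hard in general.

**Corollary 7.2.** *For every fixed $m\ge1$, it is NP-hard to decide whether $\Xi(P(\lambda))$ is bounded, given a matrix polynomial of degree $m$ with integer coefficients and nonsingular leading coefficient. This holds even among polynomials with $C_*(P(\lambda))=\{0\}$.*

*Proof.* Take $A$ from the proof of Theorem 4.4 and let $P(\lambda)=\lambda^mA$. By Remark 4.5 and Theorem 3.1, $A$ is nonsingular. For finite $\mu\ne0$, the moduli of the entries of $P(\mu)$ are those of $A$ multiplied by $|\mu|^m$, so all ratios at $z=0$ are unchanged. Since $0$ is an eigenvalue, $C_*(P(\lambda))=\{0\}$. Likewise, $\Xi(P(\lambda))$ equals $\{0\}$ if the family of triples is two-colourable, and $\mathbb C\cup\{\infty\}$ otherwise. ∎

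## 8. Conclusions

Unless $\mathrm P=\mathrm{NP}$, the CKV inclusion-exclusion set has no polynomial-time membership test. The obstruction occurs only at points lying in exactly two Geršgorin disks. The set can also require exponentially many splittings and break into exponentially many components.

The computational obstruction disappears when every row is allowed to control every column. The resulting set $K_*(A)$ lies inside both the CKV inclusion-exclusion set and the CKV-type set, and one chain of subsets tests a point at the same order of cost as the Geršgorin theorem. For the optimization over block-constant scalings, two is the largest fixed number of blocks that admits a polynomial-time test, again unless $\mathrm P=\mathrm{NP}$.
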